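# Limits of ADMM for the Information Bottleneck under Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case iteration count of the perturbed proximal ADMM of Zhong, Assaad, and Sreekumar for the information bottleneck under perfect privacy. The block updates are exact, the parameters are constant, and the proximal term is Euclidean. We count the iterates that fail to be $\epsilon$-KKT points near a perfectly private mechanism whose objective exceeds the initial one by at most $\epsilon$.

For every small $\epsilon$, we construct a source with four input symbols, a strictly positive utility channel, and an active rate constraint. From a specified start, the count on this source is $\Omega(\epsilon^{-2})$ for every penalty, perturbation, and proximal weight. Conversely, fix the alphabets and the law of the observed and sensitive variables, and bound the tradeoff parameter. Then one parameter choice gives $O(\epsilon^{-2}\log^2(1/\epsilon))$ from every perfectly private start, with no positivity assumption and no dependence on a Kurdyka–Łojasiewicz exponent.

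The perturbation also cannot simply be removed. On a fixed source whose utility channel has zeros, classical ADMM either fails to converge or converges to a worst feasible mechanism, for every penalty and every start.

## I. Introduction

The information bottleneck (IB) [2] asks for a representation $U$ of an observation $X$ that has a small rate $I(X;U)$ and a large utility $I(U;Y)$. When $X$ is correlated with a sensitive variable $S$, one may also require that $U$ be independent of $S$. This requirement is called perfect privacy [3], [4]. With enough output symbols and an inactive rate constraint, the optimal mechanism is found by linear programming [4], [5]. With an active rate constraint, one has to solve a nonconvex problem.

Zhong, Assaad, and Sreekumar [1] address the active-rate regime by an alternating direction method of multipliers (ADMM) with a perturbed dual update. Their limit point satisfies the privacy constraint up to a residual $\tau\|\boldsymbol\lambda\|/\rho$, where $\tau$ is the perturbation, $\rho$ the penalty, and $\boldsymbol\lambda$ the multiplier. Their rates concern convergence to that limit at fixed parameters, in terms of an unspecified Kurdyka–Łojasiewicz (KŁ) exponent.

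This leaves two questions. Can the residual be removed by changing the dual update? If not, how many iterations does it cost to make the residual small, once the parameters are tuned as well as possible?

### A. Related work

Splitting methods for the IB without a privacy constraint were analyzed in [6], [7]. The slowing down of the Blahut–Arimoto iteration near phase transitions was studied in [8], and NP-hardness of the IB was proved in [9]. These works do not treat a dualized privacy constraint.

Perturbed dual updates for nonconvex problems appear in [10], [11]. Zhou *et al.* [11] prove an $O(\epsilon^{-2})$ bound for a relaxed notion of stationarity. For $\epsilon$-KKT points, Kong and Monteiro [12] prove an $O(\epsilon^{-3})$ bound for a related dampened ADMM under a Slater condition. Both analyses use Lipschitz assumptions that entropies violate at the boundary of the simplex. Matching upper and lower bounds for a different, linearized augmented Lagrangian method are given in [13].

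Cycles of nonconvex two-block ADMM are known for particular initial points [14] and for initial points chosen as a function of the penalty [15]. Our obstruction arises inside the IB problem and holds for all penalties and all initial points.

Our upper bound uses several known ideas. Bounding the length of descent trajectories by a curve of nearly smallest slopes goes back to Kurdyka [16]. It was made uniform over definable families in [17], and a length bound for the discrete gradient method is given in [18]. We combine this technique with the descent framework of [19]. Our multiplier estimate is a version, for entropies, of the Slater-type argument in [12].

### B. Contributions

The results below assume exact block updates.

- **The residual cannot be removed.** On one fixed source, no multiplier rule with bounded penalty and proximal weights has an optimal mechanism as an accumulation point. We also determine the order of the leakage at any limit near the optimum (Theorem 1).
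- **A lower bound for all constant parameters.** With a Euclidean proximal term and a specified start, $\Omega(\epsilon^{-2})$ iterates fail to be $\epsilon$-solutions on a source that depends on $\epsilon$. On a fixed source, $\Omega(\epsilon^{-1})$ iterates fail (Theorem 2).
- **An upper bound matching up to $\log^2(1/\epsilon)$.** From any perfectly private start, suitable parameters make the whole sequence converge with $O(\epsilon^{-2}\log^2(1/\epsilon))$ failing iterates (Theorem 3). The constant is uniform over utility channels. It depends on the alphabets and on $P_{SX}$, and it is not explicit.

### C. Organization

Section II collects notation and standard facts. Section III states the problem, the algorithm, and the accuracy measure. Section IV constructs the sources. Section V studies their limit points, and Section VI gives the complexity bounds. Section VII concludes. The proofs are in the appendices.

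## II. Preliminaries

### A. Notations

Logarithms are natural. We write $h$ for the binary entropy and $\ell(t)=\log\frac{t}{1-t}=-h'(t)$. The regular and limiting subdifferentials are $\widehat\partial$ and $\partial$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. Definitions and standard facts

*Definable* means definable with parameters in the real exponential field, which is o-minimal [20]. We use three facts.

**(F1)** Every definable family of nonempty sets has a definable selection. For every definable family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, there is an $n_0$ with the following property. The domain of each map splits into at most $n_0$ points and open intervals, and on each interval every coordinate is $C^1$ and monotone [21].

**(F2)** Let $P$ be a polyhedron and $\mathbf T$ a matrix with $P\cap\ker\mathbf T\neq\emptyset$. Then $\operatorname{dist}(\mathbf w,P\cap\ker\mathbf T)\le C\|\mathbf T\mathbf w\|$ for all $\mathbf w\in P$, with $C$ depending on $P$ and $\mathbf T$ [22].

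**(F3)** On fixed alphabets, $H(U)$, $H(U|X)$, and $H(U|Y)$ have modulus of continuity $C\varphi(t)$ as functions of the mechanism, where $\varphi(t)=t\log(e+1/t)$. This is uniform over sources, and follows from the same property of $t\log t$.

## III. Problem Formulation

Let $(S,Y)\to X\to U$ be a Markov chain on finite alphabets. A mechanism is a vector $\mathbf z=\operatorname{vec}(\mathbf P_{U|X})$. We call it *private* if $I(S;U)=0$. For $\beta>1$, the problem of [1] is

$$
\min_{\mathbf z\ \text{private}}\ L(\mathbf z):=I(X;U)-\beta I(U;Y).\tag{P}
$$

Let $F(\mathbf x)=(1-\beta)H(U)$, evaluated at a distribution $\mathbf x$ of $U$, and let $G(\mathbf z)=-H(U|X)+\beta H(U|Y)$. Both are $+\infty$ outside their probability sets. Define $\mathbf A$ and $\mathbf B$ by

$$
\mathbf A\mathbf x=(\mathbf x,\mathbf 0),\qquad 
\mathbf B\mathbf z=\big(\mathbf p_U,\ (\mathbf p_{U|S=j}-\mathbf p_U)_{j\in\mathcal S}\big).
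$$

Then (P) is the minimization of $F(\mathbf x)+G(\mathbf z)$ subject to $\mathbf A\mathbf x=\mathbf B\mathbf z$. The algorithm of [1] is

$$
\begin{aligned}
\mathbf x^{k+1}&=\arg\min_{\mathbf x}\Big\{F(\mathbf x)+(1-\tau)\langle\boldsymbol\lambda^k,\mathbf A\mathbf x\rangle+\tfrac\rho2\|\mathbf A\mathbf x-\mathbf B\mathbf z^k\|^2\Big\},\\
\mathbf z^{k+1}&\in\arg\min_{\mathbf z}\Big\{G(\mathbf z)-(1-\tau)\langle\boldsymbol\lambda^k,\mathbf B\mathbf z\rangle+\tfrac\rho2\|\mathbf A\mathbf x^{k+1}-\mathbf B\mathbf z\|^2+\tfrac\gamma2\|\mathbf z-\mathbf z^k\|_{\mathbf Q}^2\Big\},\\
\boldsymbol\lambda^{k+1}&=(1-\tau)\boldsymbol\lambda^k+\rho(\mathbf A\mathbf x^{k+1}-\mathbf B\mathbf z^{k+1}).
\end{aligned}\tag{1}
$$

We allow all $\rho>0$, $\tau\in[0,1]$, $\gamma\ge0$, and $\mathbf Q\succeq\mathbf 0$. Thus $\tau=0$ is classical proximal ADMM, and $\tau=1$ is a quadratic penalty method. A *run* is an infinite sequence satisfying (1), with ties broken arbitrarily. We set

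$$
\Gamma=\rho+\gamma\|\mathbf Q\|,\qquad \kappa=\rho/\tau\quad(\tau>0).
$$

**Definition 1 ($\epsilon$-solution).** Let $\mathbf z^0$ be private. A triple $(\mathbf x,\mathbf z,\boldsymbol\lambda)$ is an *$\epsilon$-solution* if

$$
\max\big\{\operatorname{dist}(-\mathbf A^\top\boldsymbol\lambda,\partial F(\mathbf x)),\ \operatorname{dist}(\mathbf B^\top\boldsymbol\lambda,\partial G(\mathbf z)),\ \|\mathbf A\mathbf x-\mathbf B\mathbf z\|\big\}\le\epsilon,\tag{2}
$$

and some private $\bar{\mathbf z}$ satisfies

$$
\|\mathbf z-\bar{\mathbf z}\|\le\epsilon,\qquad L(\bar{\mathbf z})\le L(\mathbf z^0)+\epsilon.\tag{3}
$$

For a run, $N_\epsilon$ is the number of $k\ge1$ for which the $k$-th iterate is not an $\epsilon$-solution.

Condition (2) is the $\epsilon$-KKT condition of [1], written so that it also makes sense on the boundary. A condition such as (3) is needed because every positive mechanism that ignores $X$ gives an exact KKT point. The count $N_\epsilon$ plays the role of the threshold in [1, Corollary 1], beyond which all iterates are approximately stationary.

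## IV. Proposed Construction

Fix $\delta\in(0,1]$ and $\eta\in[0,1)$. Let $X$ be uniform on $\{1,2,3,4\}$, and let $S$ and $U$ be binary. Define $S$, a variable $Y_0\in\{*,2,3,4\}$, and a binary variable $Y_1$ by the following table, where $Y_0=*$ whenever $Y_0\ne X$.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Pr(S=0\mid X=i)$ | $1$ | $0$ | $1/2$ | $1/2$ |
| $\Pr(Y_0=i\mid X=i)$ | $0$ | $1$ | $1/2$ | $1/2$ |
| $V_i=\Pr(Y_1=1\mid X=i)$ | $3/8$ | $3/8$ | $7/8$ | $3/8$ |

With probability $\eta$, replace $Y_0$ by an independent sample from its marginal distribution. Then let $Y$ be $Y_0$ with probability $2/(2+\delta)$ and $Y_1$ otherwise, using disjoint alphabets and an independent switch. Set $\beta=2+\delta$. We call this instance $\mathsf S(\delta,\eta)$. It has $|\mathcal Y|=6$, and all entries of $\mathbf P_{Y|X}$ are positive when $\eta>0$.

The idea is as follows. Privacy forces the symbols $1$ and $2$ to be treated alike. Once they are merged, $Y_0$ is an erasure channel, whose utility cancels the rate exactly. The objective on private mechanisms therefore has slope of order $\delta$. Off the private set, the two symbols contribute entropy singularities of opposite signs, and these force large parameters.

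Write $x$ for the weight that $\mathbf x$ gives to $U=1$, and put

$$
z_i=\Pr(U=1\mid X=i),\qquad m=\tfrac14\sum_i z_i,\qquad s=\tfrac14(z_1-z_2),\qquad J(z)=I(U;Y_1).
$$

Then $\Pr(U=1\mid S)=m\pm s$, so $z$ is private if and only if $s=0$. Before the replacement step, $Y_0$ takes the values $*,2,3,4$ with probabilities $\frac12,\frac14,\frac18,\frac18$. The corresponding conditional probabilities of $U=1$ are $m+s,z_2,z_3,z_4$. Since $\beta H(U|Y)=2H(U|Y_0)+\delta H(U|Y_1)$, we obtain

$$
F=-(1+\delta)h(x),\qquad G=\tfrac14\big[h(z_2)-h(z_1)\big]+h(m+s)+\delta\big[h(m)-J\big]+E,\tag{4}
$$

where

$$
E=\tfrac12f(z_2)+\tfrac14f(z_3)+\tfrac14f(z_4)+f(m+s),\qquad f(t)=h\big((1-\eta)t+\eta m\big)-h(t).
$$

On private mechanisms $L=-\delta J+E$. Moreover, $|E|\le2h(\eta)\le C\sqrt\eta$.

The residual has the form $\mathbf A\mathbf x-\mathbf B\mathbf z=(x-m)\mathbf v_1+s\,\mathbf v_2$, with orthogonal vectors satisfying $\|\mathbf v_1\|^2=2$ and $\|\mathbf v_2\|^2=4$. Put $\mu=\langle\boldsymbol\lambda,\mathbf v_1\rangle$ and $\nu=\langle\boldsymbol\lambda,\mathbf v_2\rangle$. The $\mathbf x$-update and the dual update give

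$$
\begin{aligned}
(1+\delta)h'(x^{k+1})&=(1-\tau)\mu^k+2\rho(x^{k+1}-m^k)=\mu^{k+1}+2\rho(m^{k+1}-m^k),\\
\mu^{k+1}&=(1-\tau)\mu^k+2\rho(x^{k+1}-m^{k+1}),\\
\nu^{k+1}&=(1-\tau)\nu^k+4\rho s^{k+1}.
\end{aligned}\tag{5}
$$

The point $z^{k+1}$ minimizes over $[0,1]^4$ the function

$$
G(z)+(1-\tau)\big[\mu^k(x^{k+1}-m)+\nu^ks\big]+\rho(x^{k+1}-m)^2+2\rho s^2+\Pi_k(z).\tag{6}
$$

Here $\Pi_k$ is the proximal term, which equals $\gamma\sum_i(z_i-z_i^k)^2$ when $\mathbf Q=\mathbf I$. In particular,

$$
-\nabla\Pi_k(z^{k+1})\in\partial\big(G-\mu^{k+1}m+\nu^{k+1}s\big)(z^{k+1}).\tag{7}
$$

*Relabeling* means exchanging the two symbols of $U$. It sends $(x,z,\mu,\nu)$ to $(1-x,\mathbf 1-z,-\mu,-\nu)$ and maps runs to runs, with $\mathbf Q$ permuted accordingly. Finally, write $J_i=\partial J/\partial z_i$ and define

$$
z^\circ=\big(\tfrac18,\tfrac18,\tfrac78,\tfrac78\big),\qquad z^\star=(0,0,1,0).
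$$

**Lemma 1 (Properties of the source).**

1. Where $0<m<1$, the function $J$ is smooth and $|J_i|\le1/2$. If $J(z)>0$, then, after relabeling if necessary, $J_3>0>J_1=J_2=J_4$.
2. $J(z^\circ)\ge9/512>1/64>1/78\ge J(1,1,1,0)$.
3. For $\eta=0$, the minimizers of (P) are $z^\star$ and its relabeling. If $\sqrt\eta/\delta$ is sufficiently small, every minimizer has strictly less utility than some other private mechanism. Hence the rate constraint is active at its rate.

The proof is given in Appendix A.

## V. Convergence Analysis

Two estimates drive the analysis. In both, $a\in(0,1/4]$, $0<\epsilon\le a$, and $\eta\le\epsilon^2$, and the constants may depend on $a$. When $\eta=0$, the number $\epsilon$ can be taken arbitrarily small.

**Lemma 2 (First-order relations).** Suppose that $m,m+s\in[a,1-a]$ and $g\in\partial(G-\mu m+\nu s)(z)$. Put

$$
\Theta=h'(m+s)+\delta h'(m)-\mu,\qquad W=\nu+h'(m+s).
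$$

Then $0<z_1<1$, and

$$
4g_1=\Theta-4\delta J_1+\ell(z_1)+W+O(\epsilon),\tag{8}
$$

$$
4g_2=\Theta-4\delta J_1-\ell(z_2)-W+O(\epsilon)\qquad\text{if }\epsilon\le z_2\le1-\epsilon.\tag{9}
$$

For $i\in\{3,4\}$,

$$
\begin{aligned}
4g_i&\le\Theta-4\delta J_i+C\epsilon&&\text{if }z_i\le1-\epsilon,\\
4g_i&\ge\Theta-4\delta J_i-C\epsilon&&\text{if }z_i\ge\epsilon.
\end{aligned}\tag{10}
$$

**Lemma 3 (Multiplier ceiling).** Let $z^{k+1}$ minimize (6) for arbitrary $x^{k+1},\mu^k,\nu^k,z^k$, and define $\mu^{k+1},\nu^{k+1}$ by the dual update. Suppose that $m,m+s\in[a,1-a]$ and $z_2\le1/2$ at $z^{k+1}$. Then

$$
\mu^{k+1}+\nu^{k+1}\le\log(1+\Gamma)+4\,\partial_{z_2}\Pi_k(z^{k+1})+C.\tag{11}
$$

Both proofs are given in Appendix B. By (8), making $z_1$ small requires a privacy multiplier of size $\log(1/z_1)$. By (11), a multiplier much larger than $\log(1+\Gamma)$ drives $z_2$ away from zero. This conflict gives the first theorem.

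**Theorem 1 (The residual cannot be removed).** Consider $\mathsf S(\delta,0)$ with any $\delta\in(0,1]$, any parameters, and any initial point.

1. No minimizer of (P) is an accumulation point of $\{z^k\}$. This remains true if $\mathbf x^k$ and $\boldsymbol\lambda^k$ are replaced by arbitrary sequences of distributions and multipliers, and the parameters vary with $\Gamma$ bounded.
2. If $\tau=0$ and $\{z^k\}$ converges, then its limit is private and *maximizes* $L$ over the private mechanisms.
3. There is an absolute $r_0>0$ with the following property. If $\{z^k\}$ converges to a point within $r_0$ of a minimizer, then $\tau>0$, and at the limit
$$
I(S;U)\asymp\Big(\frac{\log\kappa}{\kappa}\Big)^2,\qquad I(S;U)\ge\frac{c}{(1+\Gamma)^2}.
$$

The proof is given in Appendix C.

## VI. Iteration Complexity Analysis

### A. Lower bound

In this subsection, runs start from $z^0=z^\circ$ and $\boldsymbol\lambda^0=\mathbf 0$, and

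$$
\mathbf Q=\mathbf I,\qquad 0<\epsilon\le c_0\delta,\qquad 0\le\eta\le\epsilon^2,\tag{12}
$$

where $c_0$ is a sufficiently small absolute constant. We first locate the $\epsilon$-solutions.

**Lemma 4 (Location of $\epsilon$-solutions).** After relabeling if necessary, every $\epsilon$-solution satisfies

$$
z_3>1-\epsilon,\quad z_4<\epsilon,\quad \max\{z_1,z_2\}\le C\epsilon/\delta,\quad |\mu|\le C,\quad \nu=\log(1/z_1)+O(1)>0.
$$

If in addition $z_2\ge\epsilon$, then $z_2-z_1\ge c\,\delta z_1$.

The next proposition shows that accuracy forces large parameters. The one after it shows that large parameters force slow progress.

**Proposition 1.** If $N_\epsilon<\infty$, then $\rho+\gamma\ge c/\epsilon$ and $\tau\log(1/\epsilon)\le C\rho\epsilon$.

**Proposition 2.** If $N_\epsilon<\infty$, then $N_\epsilon\ge c(\rho+\gamma)/\delta$.

Lemma 4 and Proposition 1 are proved in Appendix D, and Proposition 2 in Appendix E. The two propositions together give the lower bound.

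**Theorem 2 (Lower bound for all constant parameters).** Under (12), for all $\rho>0$, $\tau\in[0,1]$, and $\gamma\ge0$, every run on $\mathsf S(\delta,\eta)$ from $(z^\circ,\mathbf 0)$ satisfies

$$
N_\epsilon\ge\frac{c\,\big(1+\tau\log(1/\epsilon)\big)}{\delta\,\epsilon}.
$$

In particular, $N_\epsilon\ge c/\epsilon$ on the fixed source $\mathsf S(1,0)$, and $N_\epsilon\ge c/\epsilon^2$ on $\mathsf S(\epsilon/c_0,\epsilon^2)$.

**Remark 1.** The bound is not caused by zero probabilities. Suppose that $\eta>0$ and $N_\epsilon<\infty$. By Lemmas 3 and 4, $\mu^k$ and $\nu^k$ are bounded. The function $G+\frac14\sum_ih(z_i)$ has a bounded gradient near the $\epsilon$-solutions, so (2) bounds every $\ell(z_i^k)$ for large $k$. The tail of the run therefore satisfies the uniform positivity assumption of [1], with a constant depending on the source and the parameters.

### B. Upper bound

We now consider general sources. The following lemma replaces the KŁ exponent by a length bound that is uniform in the penalty. It is a discrete, nonsmooth form of the argument of [16], [17].

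**Lemma 5 (Uniform length).** Let $\Psi_p:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a family of functions definable jointly in the argument and in $p$. Let $\mathcal W$ be a compact box, and let $c_1,c_2,c_3>0$. There is a constant $C$, depending only on these data, with the following property. Suppose that $\mathbf w^k\in\mathcal W\cap\operatorname{dom}\Psi_p$, $\sigma_k\in[0,c_3]$, and $\kappa>0$ satisfy, for all $k$,

$$
\Psi_p(\mathbf w^k)-\Psi_p(\mathbf w^{k+1})\ge c_1\kappa\sigma_k^2,\qquad 
\operatorname{dist}\big(\mathbf 0,\widehat\partial\Psi_p(\mathbf w^{k+1})\big)\le c_2\kappa\sigma_k.
$$

Then $\sum_k\sigma_k\le C$.

The proof is given in Appendix F.

**Theorem 3 (Upper bound).** Fix $P_{SX}$, $|\mathcal Y|$, $|\mathcal U|$, $\beta_{\max}>1$, and $\tau\in(0,1]$. There are constants $C_0,C$, depending only on these data, such that the following holds. Let $\epsilon\in(0,1/2]$ and $\beta\in(1,\beta_{\max}]$. Let $\mathbf P_{Y|X}$ be arbitrary, let $\mathbf z^0$ be private, and take

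$$
\boldsymbol\lambda^0=\mathbf 0,\qquad\mathbf Q=\mathbf I,\qquad \rho=\frac{C_0\log^2(1/\epsilon)}{\epsilon},\qquad\gamma=\frac{8\rho\|\mathbf B\|^2}{\tau^2}.
$$

Then every run converges, and $N_\epsilon\le C\epsilon^{-2}\log^2(1/\epsilon)$.

The proof is given in Appendix G. Theorems 2 and 3 determine the exponent.

**Corollary 1.** Fix $P_{SX}$ as in Section IV, with $|\mathcal Y|=6$, $|\mathcal U|=2$, $\mathbf Q=\mathbf I$, and $\boldsymbol\lambda^0=\mathbf 0$. For all sufficiently small $\epsilon$,

$$
\frac{c}{\epsilon^2}\ \le\ \sup_{\mathbf P_{Y|X},\ \beta\in(1,3],\ \mathbf z^0\text{ private}}\ \ \inf_{\rho,\tau,\gamma,\ \text{runs}}N_\epsilon\ \le\ \frac{C\log^2(1/\epsilon)}{\epsilon^2}.
$$

**Remark 2.** Theorem 3 does not use the restricted weak convexity invoked in [1], namely

$$
G(\mathbf z')\ge G(\mathbf z)+\langle\nabla G(\mathbf z),\mathbf z'-\mathbf z\rangle-\tfrac\omega2\|\mathbf B(\mathbf z'-\mathbf z)\|^2.
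$$

Let $\mathbf z'$ be positive and private, and let $\mathbf z$ ignore $X$ and have the same output distribution. Then $\mathbf B(\mathbf z'-\mathbf z)=\mathbf 0$ and $\nabla G(\mathbf z)\in\operatorname{Im}(\mathbf B^\top)$, so the inequality says that $L(\mathbf z')\ge0$. It therefore fails for this pair whenever $\mathbf z'$ improves on the trivial mechanism.

**Remark 3.** The exponent $2$ comes from dualizing the constraint. Consider the exact proximal iteration that minimizes $L(\mathbf z)+\frac12\|\mathbf z-\mathbf z^k\|^2$ over private mechanisms. It leaks nothing. By Lemma 5 with $\kappa=1$, all but $O(1/\epsilon)$ of its iterates are $\epsilon$-stationary for $L$ restricted to the private polytope.

## VII. Conclusion

With bounded parameters and exact block updates, no change of the dual update removes the residual in [1] on all sources. With constant parameters and a Euclidean proximal term, the worst-case number of iterates that are not $\epsilon$-solutions is $\epsilon^{-2}$ up to a factor $\log^2(1/\epsilon)$, even after tuning.

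The hard sources are specially constructed, so the results say nothing about typical ones. The iteration lower bound does not cover growing penalties, a general matrix $\mathbf Q$, or block solvers that return only stationary points. These cases, and the logarithmic gap, remain open.

## Appendix A: Proof of Lemma 1

Let $\pi_u=\Pr(Y_1=1\mid U=u)\in[3/8,7/8]$, and let $D$ be the binary divergence. Differentiation gives

$$
J_i=\tfrac14\big[D(V_i\|\pi_0)-D(V_i\|\pi_1)\big],
$$

so $|J_i|\le\frac14\log5<\frac12$. If $J>0$, then $\pi_0\ne\pi_1$, and we relabel so that $\pi_1>\pi_0$. On $[3/8,7/8]$, the function $D(7/8\|\cdot)$ is strictly decreasing and $D(3/8\|\cdot)$ is strictly increasing. This proves the first claim.

The variable $Y_1$ is uniform, and $\Pr(U=1\mid Y_1)=m\pm u$ with $u=(z_3-m)/4$. Hence

$$
J=h(m)-\tfrac12\big[h(m+u)+h(m-u)\big].
$$

At $z^\circ$ we have $u=3/32$, and $-h''\ge4$ gives $J\ge2u^2=9/512$. At $(1,1,1,0)$ we have $m=3/4$ and $u=1/16$. Since $-h''\le256/39$ on $[11/16,13/16]$, we get $J\le1/78$. This proves the second claim.

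The signs of the $J_i$ show that $J$ is maximized on the cube exactly at $z^\star$ and its relabeling. Both are private, so they are the minimizers of (P) when $\eta=0$. In general, a minimizer has $J\ge J(z^\star)-C\sqrt\eta/\delta$. By compactness, it is arbitrarily close to one of these two points when $\sqrt\eta/\delta$ is small.

On private mechanisms, $\beta I(U;Y)=I(X;U)+\delta J-E$. At $z^\star$, the first two terms sum to at most $h(1/4)+J(z^\star)<0.563+0.103$. At $(0,0,1,1)$, they sum to at least $\log2>0.693$. The third claim follows by continuity. ∎

## Appendix B: Proofs of Lemmas 2 and 3

We first estimate $E$. Put $\tilde t=(1-\eta)t+\eta m$. For fixed $m$,

$$
f''(t)=\frac1{t(1-t)}-\frac{(1-\eta)^2}{\tilde t(1-\tilde t)}\ge0,\tag{13}
$$

because $\tilde t\ge(1-\eta)t$ and $1-\tilde t\ge(1-\eta)(1-t)$.

For $t\in[\epsilon,1-\epsilon]$, we have $f'(t)=\ell(t)-\ell(\tilde t)+\eta\ell(\tilde t)=O(\epsilon)$, since $|t-\tilde t|\le\epsilon^2$. By convexity, $f'(t)\le C\epsilon$ for $t\le1-\epsilon$, and $f'(t)\ge-C\epsilon$ for $t\ge\epsilon$. For $\eta>0$, the derivative of $f$ in $m$ is $\eta h'(\tilde t)=O(\eta\log(1/\eta))=O(\epsilon)$.

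*Proof of Lemma 2.* Near $z$, the function $G$ is a smooth function plus a separable function on the cube. The separable part is $\frac14[h(z_2)-h(z_1)]$ if $\eta=0$, and $-\frac14\sum_ih(z_i)$ if $\eta>0$.

The function $-h$ on $[0,1]$ has no subgradient at the endpoints. Hence $0<z_1<1$, and all coordinates are interior if $\eta>0$. Differentiating (4) and using the estimates above gives (8)–(10). When $\eta=0$ and $z_3$ or $z_4$ is an endpoint, the normal cone term has the sign required in (10). ∎

*Proof of Lemma 3.* Increase $z_2$ by $\sigma=a/(1+\Gamma)$. This leaves $m+s$ unchanged and increases $m$ by $\sigma/4$. By concavity,

$$
h(z_2+\sigma)-h(z_2)\le h(\sigma)\le\sigma\log(e/\sigma).
$$

The other terms of $G$ increase by at most $C\sigma$. The rest of (6) is quadratic. Minimality therefore gives

$$
0\le\tfrac\sigma4\log(e/\sigma)+C\sigma-\tfrac\sigma4(\mu^{k+1}+\nu^{k+1})+\sigma\,\partial_{z_2}\Pi_k(z^{k+1})+\Gamma\sigma^2.
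$$

Divide by $\sigma/4$ and use $\Gamma\sigma\le1$. ∎

## Appendix C: Proof of Theorem 1

*Part 1.* Suppose that $z^{k+1}\to z^\star$ along a subsequence. The gradients $\nabla\Pi_k$ are bounded. By (7), the inequalities (10) for $z_3$ and $z_4$ bound $\Theta$, and hence $\mu^{k+1}$, from both sides. Then (8) gives $\nu^{k+1}\to+\infty$, which contradicts (11). Only the $\mathbf z$-update was used, with $\mu^{k+1},\nu^{k+1}$ defined as in Lemma 3. The same argument therefore covers arbitrary sequences and bounded parameters.

*Part 2.* Let $z^k\to\bar z$, with associated values $\bar m,\bar s$. If $\bar s\ne0$, then (5) gives $\nu^ks^{k+1}\to+\infty$. Replace $z_1^{k+1}$ and $z_2^{k+1}$ by their average. This preserves $m$, removes the term $\nu^ks^{k+1}$ from (6), and changes the other terms by a bounded amount. It contradicts minimality, so $\bar s=0$.

Suppose that $J(\bar z)>0$. Then $0<\bar m<1$. Put $\bar\mu=(1+\delta)h'(\bar m)$ and fix $\zeta>0$. By (5), there is a $\zeta'>0$ such that, for large $k$,

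$$
\mu^{k+1}>\bar\mu+\zeta\ \Longrightarrow\ x^{k+1}<m^{k+1}-\zeta'\ \Longrightarrow\ \mu^{k+1}<\mu^k-2\rho\zeta'.
$$

Hence $\limsup\mu^k\le\bar\mu+\zeta$. The symmetric argument gives $\mu^k\to\bar\mu$, so $\Theta\to0$.

If $\bar z_1=\bar z_2=0$, then (8) gives $\nu^k\to+\infty$, contradicting (11). Relabeling excludes $\bar z_1=\bar z_2=1$. We may therefore add (8) and (9) and pass to the limit, which gives $J_1(\bar z)=0$. This contradicts Lemma 1. Thus $J(\bar z)=0$, and $L(\bar z)=0$ is the maximum of $L=-\delta J$ on the private set.

*Part 3.* Relabel so that the limit $\bar z$ is near $z^\star$. By Part 2, $\tau>0$. The multipliers are then bounded, and $\nu^k\to\bar\nu=4\kappa\bar s$. Passing to a convergent subsequence of the data in (6), we may apply Lemmas 2 and 3 at $\bar z$ with $\nabla\Pi=0$.

By (10), the limiting value $\bar\mu$ is bounded by an absolute constant. By (8), $\bar\nu=\log(1/\bar z_1)+O(1)$, which is positive for small $r_0$. Hence $\bar z_1>\bar z_2$.

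If $\bar z_2>0$, then (8) and (9) give $\ell(\bar z_2)-\ell(\bar z_1)=2(\Theta-4\delta J_1)$. The right side is nonnegative by (10) with $i=4$, since $J_4=J_1$. This is a contradiction. Therefore $\bar z_2=0$ and

$$
\kappa\bar z_1=\log(1/\bar z_1)+O(1),
$$

so $\bar z_1\asymp(\log\kappa)/\kappa$. By (11), also $\bar z_1\ge c/(1+\Gamma)$. Finally, $\bar s=\bar z_1/4$ and

$$
I(S;U)=h(\bar m)-\tfrac12\big[h(\bar m+\bar s)+h(\bar m-\bar s)\big]\asymp\bar s^2.\qquad∎
$$

## Appendix D: Proofs of Lemma 4 and Proposition 1

*Proof of Lemma 4.* By (3) and $|E|\le C\epsilon$, we have $J(\bar z)\ge J(z^\circ)-C\epsilon/\delta$. Since $J$ is Lipschitz, Lemma 1 gives $J(z)\ge1/64$ when $c_0$ is small.

On the compact set $\{J\ge1/64\}$, the marginal $m$ stays in $[2a,1-2a]$ for an absolute $a>0$. After relabeling, $J_3\ge c$ and $J_1=J_2=J_4\le-c$ there.

Condition (2) gives $|x-m|\le\epsilon$, $|z_1-z_2|\le2\epsilon$, and $\mu=(1+\delta)h'(x)+O(\epsilon)$. Thus $|\mu|\le C$ and $\Theta=O(\epsilon)$. It also gives a subgradient $g$ as in Lemma 2 with $\|g\|\le C\epsilon$. Since $\epsilon\le c_0\delta$, the inequalities (10) force $z_3>1-\epsilon$ and $z_4<\epsilon$.

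If $\epsilon\le z_2\le1-\epsilon$, then adding (8) and (9) gives $\ell(z_2)-\ell(z_1)\ge c\delta$. By the mean value theorem, some $t\in(z_1,z_2)$ satisfies

$$
2\epsilon\ge z_2-z_1\ge c\,\delta\,t(1-t).\tag{14}
$$

So, whether or not $z_2\in[\epsilon,1-\epsilon]$, the point $z$ lies within $C\epsilon/\delta$ of $(0,0,1,0)$ or of $(1,1,1,0)$. The second possibility is excluded by $J(z)\ge1/64$ and Lemma 1. The formula for $\nu$ now follows from (8), and the last assertion follows from (14). ∎

*Proof of Proposition 1.* All sufficiently late iterates are $\epsilon$-solutions. Call one *pinned* if $z_2<\epsilon$ in the labeling of Lemma 4. We claim that infinitely many are pinned.

Otherwise, Lemma 4 gives, for all large $k$,

$$
\nu^ks^k<0,\qquad |s^k|\ge c\,\delta e^{-|\nu^k|}.
$$

Both statements are invariant under relabeling. By (5), $|\nu^k|\le|\nu^{k-1}|-4\rho|s^k|$. Thus $|\nu^k|$ is eventually nonincreasing, and it then decreases by at least a fixed positive amount at every step. This is impossible.

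At a pinned iterate, $z_1^k<3\epsilon$, so $\nu^k\ge\log(1/\epsilon)-C$. Moreover,

$$
\partial_{z_2}\Pi_{k-1}(z^k)=2\gamma(z_2^k-z_2^{k-1})\le2\gamma\epsilon.
$$

Lemma 3 gives $\log(1/\epsilon)\le\log(1+\Gamma)+8\Gamma\epsilon+C$, and hence $\Gamma\ge c/\epsilon$.

If $\tau>0$, then (5) and $|s^k|\le\epsilon$ give $\limsup|\nu^k|\le4\rho\epsilon/\tau$. Comparing this with the pinned iterates proves the second inequality. ∎

## Appendix E: Proof of Proposition 2

Write $\Delta q=q^{k+1}-q^k$ for any quantity $q$. By Lemma 4, every $\epsilon$-solution has $|z_3-z_4|>1/2$ and $|m-1/2|>1/6$. We show that one of these conditions takes a long time to reach. Proposition 1 ensures that $\Gamma$ is as large as needed when $c_0$ is small.

**Case 1: $\gamma>\rho/100$.** Put $v=z_3-z_4$, so that $v^0=0$. Suppose that $|v^{k+1}|>|v^k|$. In $z^{k+1}$, replace $v^{k+1}$ by $v^k$, keeping $z_1$, $z_2$, and $z_3+z_4$ fixed.

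The new point lies in the cube and has the same $m$ and $s$. By (13), $E$ does not increase. The term $-\delta J$ increases by at most $\delta|\Delta v|/2$, and the proximal term decreases by $\gamma(\Delta v)^2/2$. Minimality gives $|\Delta v|\le\delta/\gamma$.

Therefore $|v^k|\le k\delta/\gamma$ for all $k$, whatever the multipliers are. No iterate with $k\le\gamma/(2\delta)$ is an $\epsilon$-solution, so $N_\epsilon\ge c\Gamma/\delta$.

**Case 2: $\gamma\le\rho/100$.** Here $\rho\ge c/\epsilon$. Let $K$ be the first index with $|m^K-1/2|\ge1/6$. It suffices to prove $K\ge c\rho/\delta$. Since $\rho^3\ge\rho/\delta$, we may assume that $K\le\rho^3$.

*Step 1: the privacy multiplier.* We prove by induction that

$$
|\nu^k|\le M_k:=C_1\log\rho+4k\rho^{-3}
$$

for a large absolute constant $C_1$. The induction hypothesis and (5) give $|s^k|\le M_k/(2\rho)$; this also holds for $k=0$.

Suppose that $\nu^{k+1}>M_{k+1}$. Then (5) gives $s^{k+1}>\sigma:=\rho^{-4}$. Decrease $z_1$ by $2\sigma$ and increase $z_2$ by $2\sigma$. This is feasible, preserves $m$, and decreases $s$ by $\sigma$. By (F3) and minimality in (6),

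$$
0\le C\sigma\log\rho-\sigma\big(\nu^{k+1}+16\gamma\Delta s\big)+(2\rho+8\gamma)\sigma^2.
$$

Since $16\gamma\Delta s\ge-16\gamma|s^k|\ge-0.08M_k$, the right side is negative when $C_1$ is large. This contradiction and its mirror image complete the induction. Thus $|\nu^k|\le C\log\rho$ for $k\le K$.

*Step 2: the marginal.* We prove by induction that, for $k<K$,

$$
|\mu^{k+1}|+\rho|\Delta m|\le C_2\log\rho.\tag{15}
$$

For large $\rho$, the induction hypothesis gives $|\mu^k|<\rho/6$. Since $m^k\in(1/3,2/3)$, comparing signs in the first line of (5) shows that $x^{k+1}\in[1/4,3/4]$. Consequently,

$$
|\mu^{k+1}+2\rho\Delta m|=(1+\delta)|h'(x^{k+1})|\le3.\tag{16}
$$

If $\Delta m>1/\rho$, then $\Delta z_i>1/\rho$ for some $i$. Decrease that coordinate by $1/\rho$. This is feasible and does not increase the proximal term. By (F3) and minimality,

$$
0\le C\log\rho+\mu^{k+1}+|\nu^{k+1}|.
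$$

Step 1 and (16) now give $\rho\Delta m\le C\log\rho$. The case $\Delta m<-1/\rho$ is symmetric. These constants do not depend on $C_2$, so (15) follows.

By (5), for $k<K$ the quantities $x^{k+1}-m^{k+1}$, $s^{k+1}$, and $\Delta m$ are all $O((\log\rho)/\rho)$. In particular, Lemma 2 applies with $a=1/4$.

*Step 3: the drift.* Relabel the run if necessary so that $m^K\le1/3$. Let $k_0<K$ be the last index with $m^{k_0}\ge9/20$, and put $w=\min\{z_3,z_4\}$.

For $k_0\le k<K$, we have $w^{k+1}\le2m^{k+1}<9/10$. Apply the first inequality in (10) to a coordinate $i$ attaining $w^{k+1}$, with $g_i=-2\gamma\Delta z_i$. Using (5) and $\Delta w\ge\Delta z_i$, we obtain

$$
2\rho\Delta m+8\gamma\Delta w\ge(1+\delta)h'(x^{k+1})-h'(m^{k+1}+s^{k+1})-\delta h'(m^{k+1})-C\delta.\tag{17}
$$

Define

$$
\xi^k=\frac{2(1+\delta)\mu^k-\nu^k}{4\rho}=O\Big(\frac{\log\rho}{\rho}\Big).
$$

By (5),

$$
(1+\delta)(x^{k+1}-m^{k+1})-s^{k+1}=\xi^{k+1}-(1-\tau)\xi^k.
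$$

Taylor expansion at $m^{k+1}$ shows that the three entropy derivatives in (17) sum to

$$
h''(m^{k+1})\xi^{k+1}-h''(m^k)\xi^k+O\Big(\frac{\tau\log\rho}{\rho}+\frac{\log^2\rho}{\rho^2}\Big).
$$

The error term is $O(\epsilon)$. For its second part, use $\rho\ge c/\epsilon$. For its first part, use Proposition 1 if $\rho\le\epsilon^{-2}$, and $(\log\rho)/\rho\le\rho^{-1/2}$ otherwise.

Summing (17) over $k_0\le k<K$ therefore gives

$$
-\tfrac{7}{30}\rho+8\gamma\ \ge\ 2\rho(m^K-m^{k_0})+8\gamma(w^K-w^{k_0})\ \ge\ -C-C\delta K.
$$

The left side is at most $-\rho/7$. Hence $K\ge c\rho/\delta$. ∎

## Appendix F: Proof of Lemma 5

For $v\in\mathbb R$, define

$$
\psi_p(v)=\inf\big\{\|\mathbf g\|:\ \mathbf w\in\mathcal W,\ \Psi_p(\mathbf w)=v,\ \mathbf g\in\widehat\partial\Psi_p(\mathbf w)\big\}\in[0,+\infty].
$$

This is definable in $(p,v)$. For $\zeta>0$, wherever $\psi_p(v)<\infty$, use (F1) to select $\mathbf w(v)$ and $\mathbf g(v)$ as in this infimum, with $\|\mathbf g(v)\|\le\psi_p(v)+\zeta$. The selection is definable in $(p,\zeta,v)$.

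By (F1), each coordinate of $\mathbf w(\cdot)$ is monotone on a uniformly bounded number of pieces. Since $\mathcal W$ is bounded, $\int\|\mathbf w'\|\le C$, uniformly in $p$ and $\zeta$.

At a point of differentiability, apply the regular subgradient inequality to $\Psi_p(\mathbf w(v'))=v'$, with $v'$ approaching $v$ from both sides. This gives $\langle\mathbf g(v),\mathbf w'(v)\rangle=1$, so $1/(\psi_p+\zeta)\le\|\mathbf w'\|$. Letting $\zeta\downarrow0$ yields

$$
\int_{\mathbb R}\frac{dv}{\psi_p(v)}\le C.\tag{18}
$$

Split $\{\psi_p<\infty\}$ into at most $n_0$ points and intervals on which $\psi_p$ is monotone. The values $v_k=\Psi_p(\mathbf w^k)$, $k\ge1$, lie in this set and are nonincreasing. Hence $v_k$ and $v_{k+1}$ lie in the same piece for all but $n_0$ indices.

For such an index with $\sigma_k>0$, monotonicity gives $\psi_p\le c_2\kappa(\sigma_{k-1}+\sigma_k)$ on $[v_{k+1},v_k]$. Thus

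$$
q_k:=\frac{\sigma_k^2}{\sigma_{k-1}+\sigma_k}\le\frac{c_2}{c_1}\int_{v_{k+1}}^{v_k}\frac{dv}{\psi_p(v)}.
$$

Set $q_k=0$ if $\sigma_k=0$. At the exceptional indices, $q_k\le c_3$. By (18), $\sum_kq_k\le C$. Finally, summing

$$
\sigma_k\le q_k+\tfrac14(\sigma_{k-1}+\sigma_k)
$$

over $1\le k\le N$ gives $\sum_{k=1}^N\sigma_k\le2C+c_3/2$ for every $N$. ∎

## Appendix G: Proof of Theorem 3

Constants in this appendix depend only on the data fixed in the theorem, and not on $C_0$.

*a) A Lyapunov function.* Define

$$
M(\mathbf y)=\min_{\mathbf x}\Big\{F(\mathbf x)+\tfrac\kappa2\|\mathbf A\mathbf x-\mathbf y\|^2\Big\}.
$$

Since $F$ is convex, $M$ is the Moreau envelope of a closed convex function, and $\nabla M$ is $\kappa$-Lipschitz. Let $\hat{\mathbf x}^k$ be the minimizer at $\mathbf y=\mathbf B\mathbf z^k$. Put

$$
\boldsymbol\Lambda^k=\kappa(\mathbf A\hat{\mathbf x}^k-\mathbf B\mathbf z^k)=-\nabla M(\mathbf B\mathbf z^k),\qquad \mathbf d^k=\mathbf z^{k+1}-\mathbf z^k,
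$$

$$
\alpha_k=\|\boldsymbol\lambda^k-\boldsymbol\Lambda^k\|/\kappa,\qquad b_k=\|\mathbf B\|\,\|\mathbf d^k\|,\qquad\sigma_k=\alpha_k+b_k.
$$

Let $\tilde{\boldsymbol\lambda}=(1-\tau)\boldsymbol\lambda^k+\rho(\mathbf A\mathbf x^{k+1}-\mathbf B\mathbf z^k)$. Then $-\mathbf A^\top\tilde{\boldsymbol\lambda}\in\partial F(\mathbf x^{k+1})$ and $-\mathbf A^\top\boldsymbol\Lambda^k\in\partial F(\hat{\mathbf x}^k)$. Also,

$$
\tilde{\boldsymbol\lambda}-\boldsymbol\Lambda^k=(1-\tau)(\boldsymbol\lambda^k-\boldsymbol\Lambda^k)+\rho\mathbf A(\mathbf x^{k+1}-\hat{\mathbf x}^k).
$$

Take the inner product with $\tilde{\boldsymbol\lambda}-\boldsymbol\Lambda^k$ and use the monotonicity of $\partial F$. This gives $\|\tilde{\boldsymbol\lambda}-\boldsymbol\Lambda^k\|\le(1-\tau)\kappa\alpha_k$. Since $\boldsymbol\lambda^{k+1}=\tilde{\boldsymbol\lambda}-\rho\mathbf B\mathbf d^k$, it follows that

$$
\alpha_{k+1}\le(1-\tau)\alpha_k+2b_k,\qquad\alpha_{k+1}^2\le(1-\tau)\alpha_k^2+4b_k^2/\tau.\tag{19}
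$$

In particular, $\sigma_k\le C$.

Comparing $\mathbf z^{k+1}$ with $\mathbf z^k$ in the $\mathbf z$-update, and using the smoothness of $M$, gives

$$
\begin{aligned}
G(\mathbf z^{k+1})-G(\mathbf z^k)&\le\langle\tilde{\boldsymbol\lambda},\mathbf B\mathbf d^k\rangle-4\kappa b_k^2/\tau,\\
M(\mathbf B\mathbf z^{k+1})-M(\mathbf B\mathbf z^k)&\le-\langle\boldsymbol\Lambda^k,\mathbf B\mathbf d^k\rangle+\kappa b_k^2/2.
\end{aligned}
$$

Define $\Psi(\mathbf z,\alpha)=G(\mathbf z)+M(\mathbf B\mathbf z)+\kappa\alpha^2/2$, and write $\Psi^k=\Psi(\mathbf z^k,\alpha_k)$. Using (19) and $\alpha_kb_k\le\tau\alpha_k^2/4+b_k^2/\tau$, we obtain

$$
\Psi^{k+1}-\Psi^k\le-\kappa\Big(\frac{\tau\alpha_k^2}{4}+\frac{b_k^2}{2\tau}\Big)\le-\frac{\kappa\tau}{8}\sigma_k^2.\tag{20}
$$

*b) Length and convergence.* Global minimality in the $\mathbf z$-update gives, for every $\mathbf z$,

$$
G(\mathbf z)\ge G(\mathbf z^{k+1})+\langle\mathbf B^\top\boldsymbol\lambda^{k+1}-\gamma\mathbf d^k,\mathbf z-\mathbf z^{k+1}\rangle-C\kappa\|\mathbf z-\mathbf z^{k+1}\|^2.\tag{21}
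$$

Thus $\big(\mathbf B^\top(\boldsymbol\lambda^{k+1}-\boldsymbol\Lambda^{k+1})-\gamma\mathbf d^k,\ \kappa\alpha_{k+1}\big)$ is a regular subgradient of $\Psi$ at $(\mathbf z^{k+1},\alpha_{k+1})$. Its norm is at most $C\kappa\sigma_k$.

The family $\Psi$ is definable jointly with $(\mathbf P_{Y|X},\beta,\kappa)$. By (20) and Lemma 5, $\sum_k\sigma_k\le C$. Hence $\mathbf z^k$ and $\boldsymbol\lambda^k$ converge, and so does $\mathbf x^k$, by the dual update.

Call $k$ *good* if $\kappa\sigma_k\le c\epsilon$, with $c$ small. At most $C\kappa/\epsilon$ indices are not good. It remains to show that iterate $k+1$ is an $\epsilon$-solution whenever $k$ is good.

*c) Stationarity and feasibility.* The first two quantities in (2) are at most $\rho\|\mathbf B\mathbf d^k\|$ and $\gamma\|\mathbf d^k\|$. Both are at most $\epsilon$ for good $k$.

Put $\mathbf r=\mathbf A\hat{\mathbf x}^{k+1}-\mathbf B\mathbf z^{k+1}$. By (F2), some feasible pair $(\bar{\mathbf x},\bar{\mathbf z})$ lies within $C\|\mathbf r\|$ of $(\hat{\mathbf x}^{k+1},\mathbf z^{k+1})$.

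If $\|\mathbf r\|>1/\kappa$, move a fraction $\theta=1/(\kappa\|\mathbf r\|)$ of the way to this pair. The displacement is at most $C/\kappa$. By the subgradient inequality for $F$, by (21), and because $k$ is good, $F+G$ increases by at least

$$
\theta\langle\boldsymbol\Lambda^{k+1},\mathbf r\rangle-C/\kappa=\|\mathbf r\|-C/\kappa.
$$

By (F3), it increases by at most $C(\log\kappa)/\kappa$. In all cases, therefore,

$$
\|\mathbf r\|\le C(\log\kappa)/\kappa.\tag{22}
$$

Both $\boldsymbol\lambda^k$ and $\boldsymbol\lambda^{k+1}$ are within $C\kappa\sigma_k$ of $\boldsymbol\Lambda^{k+1}$. The dual update then gives $\mathbf A\mathbf x^{k+1}-\mathbf B\mathbf z^{k+1}=\mathbf r+O(\sigma_k)$. For large $C_0$, this proves (2), as well as $\|\mathbf z^{k+1}-\bar{\mathbf z}\|\le\epsilon$.

*d) The objective.* By (F3), (20), and (22),

$$
L(\bar{\mathbf z})\le F(\hat{\mathbf x}^{k+1})+G(\mathbf z^{k+1})+C\frac{\log^2\kappa}{\kappa}\le\Psi^0+C\frac{\log^2\kappa}{\kappa}.
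$$

Let $\mathbf p^0$ be the output distribution of $\mathbf z^0$. Since $\mathbf z^0$ is private, $\mathbf A\mathbf p^0=\mathbf B\mathbf z^0$. Hence $G(\mathbf z^0)+M(\mathbf B\mathbf z^0)\le L(\mathbf z^0)$ and $\alpha_0=\|\hat{\mathbf x}^0-\mathbf p^0\|$. Minimality of $\hat{\mathbf x}^0$ gives

$$
\kappa\alpha_0^2/2\le F(\mathbf p^0)-F(\hat{\mathbf x}^0)\le C\varphi(\alpha_0),
$$

so $\alpha_0\le C(\log\kappa)/\kappa$. It follows that

$$
L(\bar{\mathbf z})\le L(\mathbf z^0)+C\frac{\log^2\kappa}{\kappa}\le L(\mathbf z^0)+\epsilon
$$

for large $C_0$. This proves (3). Therefore $N_\epsilon\le C\kappa/\epsilon$, which is the stated bound. ∎

## References

[1] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[3] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

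[4] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[5] S. Sreekumar and D. Gündüz, "Optimal privacy-utility trade-off under a rate constraint," in *Proc. IEEE ISIT*, 2019.

[6] T.-H. Huang and A. El Gamal, "A provably convergent information bottleneck solution via ADMM," arXiv:2102.04729, 2021.

[7] T.-H. Huang, A. El Gamal, and H. El Gamal, "A linearly convergent Douglas-Rachford splitting solver for Markovian information-theoretic optimization problems," arXiv:2203.07527, 2022.

[8] S. Agmon, E. Benger, O. Ordentlich, and N. Tishby, "Critical slowing down near topological transitions in rate-distortion problems," arXiv:2103.02646, 2021.

[9] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[10] D. Hajinezhad and M. Hong, "Perturbed proximal primal–dual algorithm for nonconvex nonsmooth optimization," *Math. Program.*, 2019.

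[11] Y. Zhou, X. Shi, L. Guo, J. Cao, and M. Abdel-Aty, "Perturbed proximal gradient ADMM for nonconvex composite optimization," arXiv:2504.12759, 2025.

[12] W. Kong and R. D. C. Monteiro, "Global complexity bound of a proximal ADMM for linearly-constrained nonseparable nonconvex composite programming," arXiv:2110.12502, 2021.

[13] L. Li, K. Deng, J. Hu, and C. Cui, "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization," arXiv:2611.40934, 2026.

[14] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751, 2026.

[15] "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

[17] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, 2021.

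[18] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534, 2023.

[19] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[20] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.

[21] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.

[22] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.
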